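# The minimax exponent of principal optimal transport directions for $L^q$ densities on bounded supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal optimal transport direction (POTD) reduces dimension through the leading eigenvectors of the second-order displacement matrix between two classes. These eigenvectors were claimed to converge at the rate $n^{-1/p}$ when the classes have positive densities on convex supports in $\mathbb R^p$. We determine how far such a result can go for $p\ge5$, bounded supports and a fixed eigen-gap. If the class densities are bounded in $L^q$, $1\le q\le\infty$, the minimax rate is $n^{-\kappa+o(1)}$, where
$$\kappa=\frac{2(q-1)}{p(2q-1)},$$
read as $1/p$ for $q=\infty$. POTD attains this exponent. The lower bound holds for every estimator, and also along a subsequence at a generic fixed pair of densities. Hence the exponent $1/p$ cannot be improved for bounded densities, and it fails for every finite $q$. Under the original assumptions alone, no polynomial rate holds. The proof builds a self-similar transport network that combines many undetectable local imbalances into one macroscopic circulation.

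## 1 Introduction

Sufficient dimension reduction (SDR) looks for a few linear combinations of a predictor $X\in\mathbb R^p$ that carry its information about a response $Y$ [2]. For a binary response, Meng, Yu, Zhang, Ma and Zhong [1] proposed POTD. Let $\mu$ and $\nu$ be the laws of $X$ given $Y=1$ and $Y=0$, and let $T$ be the optimal transport map from $\mu$ to $\nu$. POTD estimates the matrix $\mathbf V_r$ of the first $r$ eigenvectors of
$$\Sigma=\int (x-T(x))(x-T(x))^\top\,d\mu(x).$$
Theorem 2 of [1] asserts an error of order $O_p(n^{-1/p})$.

There are reasons to hope for a faster rate. The target is finite-dimensional, and the trace of $\Sigma$ is the transport cost, which can be estimated at the rate $n^{-2/p}$ on bounded supports [4]. Consider, however, two uniform classes on adjacent unit cubes. Here $T$ is a translation and $\Sigma=e_1e_1^\top$. We will find, arbitrarily close to this example in total variation, pairs with bounded densities on which the exponent $1/p$ cannot be beaten. We will also find pairs with integrable densities on which every polynomial rate fails.

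**Our contributions.** For $p\ge5$, bounded supports and a fixed eigen-gap, we prove three results.

1. POTD has error $O(n^{-\kappa})$ if $\mu$ has a density in $L^q$. No regularity of $T$ is required.
2. No estimator has a larger exponent, even when both densities are bounded in $L^q$ and positive on two adjacent cubes. This is the main result.
3. For each sequence of estimators, the lower bound holds infinitely often at a Baire-generic pair in this class. In particular, Theorem 2 of [1] is false as stated.

To our knowledge, no minimax lower bound for $\Sigma$ or its eigenvectors has been published.

## 2 Preliminaries

**Sufficient dimension reduction.** We observe $n$ independent labelled points with $P(Y=1)=1/2$. The class sizes are $n_1$ and $n_0$. Let $\hat\pi$ be an optimal coupling of the two empirical measures, and let $\hat T(x)=E_{\hat\pi}[y\mid x]$. As in Section 4 of [1], POTD returns the first $r$ eigenvectors $\hat{\mathbf V}_r$ of
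$$\hat\Sigma=n_1^{-1}\sum_{i:Y_i=1}(X_i-\hat T(X_i))(X_i-\hat T(X_i))^\top .$$
The loss is $\|\sin(\mathbf V_r,\hat{\mathbf V}_r)\|_F$. For $r=1$ this is the sine of the angle between two lines, which is a metric.

**Optimal transport methods.** We use quadratic cost and the following standard facts [3]. For measures on compact sets, there are convex Lipschitz potentials $\varphi,\psi$, conjugate over those sets, such that
$$D(x,y)=\varphi(x)+\psi(y)-x^\top y\ge0,$$
with equality on the support of each optimal plan. Conversely, such an inequality with equality on a plan certifies its optimality. If $\mu$ has a density, the optimal plan is unique and $T=\nabla\varphi$. Weak limits of optimal plans are optimal, so $\Sigma$ is continuous in the pair of densities.

Hütter and Rigollet [6] found the minimax rates for smooth maps. For bi-Lipschitz maps, the stability bound of Balakrishnan and Manole [7] yields the rate $n^{-1/p}$ for the empirical plan. Kono [8] proved root-$n$ limits for scalar functionals of smooth maps in dimensions two and three. Assuming only compact supports and a bounded source density, Cazelles, Pauwels and Portales [10] obtained the $L^1$ rate $n^{-1/(4p)}$ for an estimator of the whole map. Our upper bound uses an idea found there and in [9, 11]: the gap $D$ controls the error away from the places where $\nabla\varphi$ varies quickly.

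The closest negative result is due to Letrouit [12]. He used nearly tied plans and unbounded densities to rule out Hölder stability of maps, and asked how maps from his unstable source can be estimated. His results are deterministic. A lower bound for $\mathbf V_r$ needs more: the alternatives must be statistically indistinguishable, and their local changes must not cancel in $\Sigma$. For the first requirement we use moment matching, as in [13, 14].

## 3 Motivation and Methodology

Put $\theta=1-1/q$, so that $\kappa=2\theta/\{p(1+\theta)\}$. This section explains the exponent heuristically. The proofs do not rely on it.

Changing a plan without changing its marginals amounts to circulating mass around a loop. The circulation changes the antisymmetric part of $\int xy^\top d\pi$ by the current times the enclosed area. A linear change of variables makes this change visible in $\Sigma$.

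The sample reveals little below the scale $h=n^{-1/p}$. In a cell of that size we hide a *battery*, whose current depends on the parity of several hidden bits. One battery sustains a difference of order $h^2$ in the dual potential. Fill space with batteries, wired in parallel chains of length $s$. Together they supply a current $1/s$ at a potential difference $sh^2$.

Two interlaced trees collect this current and lead it around a large loop. Along the loop, mass $1/s$ must switch between distant destinations. That mass has to lie within distance $sh^2$ of the set where the destinations are tied. Its density therefore has $L^q$ norm about $s^{-1}(sh^2)^{-\theta}$. The smallest admissible $s$ gives
$$1/s=h^{2\theta/(1+\theta)}=n^{-\kappa}.$$

Point masses cannot serve as destinations, because the second density must also lie in $L^q$. We use curves instead, and keep the ties exact with a pair of confocal parabolas, as in Mersenne's telescope.

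## 4 Theoretical results

Throughout this section $p\ge5$ and $1\le q\le\infty$. Write $\lambda_1\ge\dots\ge\lambda_p$ for the eigenvalues of $\Sigma$.

For the lower bound, let $\Omega_1=[-1,0]\times[0,1]^{p-1}$ and $\Omega_0=[0,1]^p$. Consider probability densities $f$ on $\Omega_1$ and $g$ on $\Omega_0$ under the following conditions.

- **(A.1)** $\|f\|_q\le2$ and $\|g\|_q\le2$.
- **(A.2)** $\|\Sigma-e_1e_1^\top\|_{\rm op}<1/10$.
- **(A.3)** $f$ and $g$ are positive on their cubes.

Let $\mathcal U_q$ be the set of pairs satisfying (A.1)–(A.2), with the $L^1$ metric. Let $\mathcal P_q$ be the subset satisfying (A.3).

Every pair in $\mathcal P_q$ satisfies conditions (H.1)–(H.5) of [1] with $r=1$. The label is $Y=I(X_1<0)$, so it has no error and the central subspace is spanned by $e_1$. The eigen-gap is at least $4/5$. The supports are convex and bounded, and the classes are balanced. The covering condition (H.4) holds after dividing $X$ by $\sqrt p$, which changes no direction.

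The proofs of both theorems are in the Supplementary Material.

**Theorem 1.** *Let $\mu,\nu$ be supported in $[-1,1]^p$, and let $\mu$ have a density with $\|f\|_q\le K$. Suppose $\lambda_r-\lambda_{r+1}\ge\delta>0$. Conditionally on the labels, with $m=\min(n_0,n_1)\ge1$,*
$$E\|\sin(\mathbf V_r,\hat{\mathbf V}_r)\|_F\le C(p,K)\,\delta^{-1}m^{-\kappa}.$$

**Theorem 2.** *Let $\tilde{\mathbf V}_n$ be any sequence of estimators of $\mathbf V_1$. For $\gamma>\kappa$, consider the inequality*
$$P\big\{\|\sin(\mathbf V_1,\tilde{\mathbf V}_n)\|_F>n^{-\gamma}\big\}>1/3.\tag{1}$$

*(a) For each $\gamma>\kappa$ and all $n\ge n_*(p,q,\gamma)$, some pair in $\mathcal P_q$ satisfies (1).*

*(b) There is a dense $G_\delta$ subset of $\mathcal U_q$, contained in $\mathcal P_q$, at every point of which (1) holds infinitely often for each $\gamma>\kappa$.*

The two theorems show that the minimax risk over $\mathcal P_q$ is $n^{-\kappa+o(1)}$ and that POTD attains the exponent. For example, $\kappa$ equals $1/p$, $2/(3p)$ and $0$ for $q=\infty$, $2$ and $1$.

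For finite $q$, choose $\gamma\in(\kappa,1/p)$ in part (b). This gives a fixed pair satisfying (H.1)–(H.5) on which the POTD error is not $O_p(n^{-1/p})$. Taking $q=1$ excludes every polynomial rate. The step that fails in [1] is the inference that closeness of the marginals gives equal closeness of the maps. Theorem 1 recovers the claimed rate for bounded supports and a bounded source density.

Our results concern $\mathbf V_r$, the estimand of Theorem 2 in [1]. They are not lower bounds for estimating the central subspace. Indeed, that subspace is constant on $\mathcal P_q$ while $\mathbf V_1$ is not, so the identification of the two in Theorem 1 of [1] also needs further assumptions.

## Broader Impact

Under $L^q$ assumptions alone, replacing POTD by another estimator of the same directions cannot improve the exponent. Several questions are left open here: (1) whether the factor $n^{o(1)}$ can be removed; (2) how the exponent changes when the densities are bounded below, which our examples are not; (3) how heavy tails affect it. The work is theoretical, and we foresee no direct societal consequence.

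# Supplementary Material

## A Proof of Theorem 1

We use Theorem 2 of [4]. For $p>4$, measures on a fixed bounded set, and two independent samples of size $m$, it gives
$$E|W_2^2(\mu_m,\nu_m)-W_2^2(\mu,\nu)|\le Cm^{-2/p}.$$
An empirical measure is the average of the empirical measures of its $m$-point subsamples. Joint convexity of $W_2^2$ therefore extends the upper bound on the expected cost to unequal sample sizes. Hence
$$E\int D\,d\hat\pi=\tfrac12\big\{EW_2^2(\mu_{n_1},\nu_{n_0})-W_2^2(\mu,\nu)\big\}\le Cm^{-2/p}.$$

Take $\varphi(x)=\max_{y\in[-1,1]^p}\{x^\top y-\psi(y)\}$ on all of $\mathbb R^p$, so that $|\partial_j\varphi|\le1$. For $0<t\le1$, put
$$b_j(x)=t^{-1}\{\varphi(x+te_j)+\varphi(x-te_j)-2\varphi(x)\}.$$
The inequalities $D(x\pm te_j,y)\ge0$ and convexity give
$$|y_j-T_j(x)|\le D(x,y)/t+b_j(x).$$

We have $0\le b_j\le2$. On each line parallel to $e_j$, the derivative $\partial_j\varphi$ has total variation at most $2$, so $\int b_j\,dx_j\le2t$. Hölder's inequality now gives $\int b_j\,d\mu\le CKt^\theta$. Choosing $t=m^{-2/\{p(1+\theta)\}}$, we obtain
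$$E\int|y-T(x)|\,d\hat\pi\le C(m^{-2/p}/t+t^\theta)\le Cm^{-\kappa}.$$

By Jensen's inequality, the same bound holds for the sample mean of $|\hat T-T|$. Replacing $\hat T$ by $T$ in $\hat\Sigma$ leaves an average of bounded independent matrices with mean $\Sigma$. Thus $E\|\hat\Sigma-\Sigma\|_F\le Cm^{-\kappa}$. The bound $\|\sin(\mathbf V_r,\hat{\mathbf V}_r)\|_F\le2\|\hat\Sigma-\Sigma\|_F/\delta$ of [5] completes the proof. ∎

## B Technical Lemmas

Fix an even integer $L\ge2$. Split $\{\pm1\}^L$ into two parity classes by the product of the coordinates. Their uniform laws have equal moments of every degree below $L$.

Let $\sigma$ range over the $2^{L-1}$ sign vectors with product $+1$. For $\xi\in\{\pm1\}^L$, define
$$d_\sigma=\sigma^\top\xi/L,\qquad G(\xi)=\sum_\sigma(d_\sigma)_+ .$$
Since $L$ is even, $\sum_\sigma d_\sigma=0$. The value of $G$ depends only on the parity of $\xi$. Summing by parts twice shows that its two values differ by
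$$\frac1{2L}\Big|\sum_j(-1)^j\binom Lj|L-2j|\Big|=\frac2L\binom{L-2}{L/2-1}>0.$$
Call these values $G_0<G_1$, and label the parity classes accordingly. Let $\Xi_i$ be the set of $\xi=(\xi^1,\dots,\xi^N)$ whose blocks all lie in class $i$.

**Lemma 1.** *Fix $p,q,L$ and an integer $k\ge2$. For every large $J$ there are an integer $N\ge k^{pJ}$, a number*
$$t\ge c\,32^{-J}k^{-2\theta J/(1+\theta)},$$
*and measures $\mu^\circ$ and $\nu^\circ_\xi$, $\xi\in\Xi_0\cup\Xi_1$, with the following properties. The measures have equal mass and lie in a fixed ball. The constant $c>0$ does not depend on $J$, and all limits are uniform in $\xi$ as $J\to\infty$.*

*(i) The measures have densities whose $L^q$ norms tend to zero.*

*(ii) $\nu_\xi^\circ=\nu_*+\sum_{l\le N}\nu_{l,\xi^l}$. Each $\nu_{l,\xi^l}$ is affine in $\xi^l$, and its mass is independent of $\xi^l$ and at most $1/N$. Moreover, $W_1(\nu^\circ_\xi,\nu^\circ_{\xi'})=o(t)$.*

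*(iii) Let $C_\xi=\int xy^\top d\pi_\xi^\circ$, where $\pi^\circ_\xi$ is the optimal plan. For $\xi\in\Xi_1$ and $\xi'\in\Xi_0$,*
$$\|C_\xi-C_{\xi'}-t(e_1e_2^\top-e_2e_1^\top)\|_{\rm op}\le t/100 .$$

*Proof.* We build singular measures with an explicit dual certificate, and then smooth them. Constants may depend on $p,k,L$ and on the area $A$ introduced below, but not on $J$ or $\xi$.

**Step 1: the network.** We work first in the plane. Every square has two *ports*: an inlet at the midpoint of its left side and an outlet at the midpoint of its right side. Divide a square into $k^2$ equal cells. At the centre of each cell place a *child* square, whose side is $1/(4k)$ times that of the parent. We use two patterns of disjoint, directed, axis-parallel wires, drawn outside the children.

- *Parallel.* One tree joins the parent's inlet to all the children's inlets. It runs along the left margin and above each row. A second tree joins all the children's outlets to the parent's outlet. It runs below each row and along the right margin.
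- *Series.* The two trees reach only the first inlet and the last outlet of each row. Consecutive children in a row are joined by a wire.

Draw each pattern once on a sufficiently fine grid of square *tiles*. The wires pass through tile centres, and the ports are midpoints of tile sides. Only the tiles at ports touch the parent's boundary or a child. Each junction is a T whose stem carries the sum of the two branch currents. Corners, junctions and ports are separated by at least two straight tiles.

Start from the unit square at level $0$, and put $J_1=J-\lceil2\theta J/(1+\theta)\rceil\ge0$. Use the parallel pattern at levels $j<J_1$ and the series pattern at levels $J_1\le j<J$. The squares of level $J$ are the batteries. Close the network by a return wire from the root's outlet to its inlet. This wire has level $0$ and four corners, and it runs counterclockwise around a rectangle of area $A$.

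A square of level $j$ has side $\ell_j=(4k)^{-j}$. A path through it meets $s_j=k^{J-\max(j,J_1)}$ batteries. We have
$$s_j\le k^{J-j},\qquad s_0\le k^js_j,\qquad s_j^{1+\theta}\ge k^{2\theta(J-j)}.\tag{2}$$
Set
$$h=\ell_J,\qquad \eta=J^{-4},\qquad U=h^2/J^2,\qquad \omega=32^{-J},\qquad I=\omega/s_0 .$$

Place a copy of the network in each plane $\mathbb R^2\times\{z\}$, for $z\in h\mathbb Z^{p-2}\cap[0,1)^{p-2}$. There are $N=k^{2J}h^{2-p}\ge k^{pJ}$ batteries in all. Give each the current $\iota=\omega/N$. Conservation of current then determines the current in every wire. The squares of level $j$ together carry $\omega/s_j$, and the return wires together carry $I$. By (2),
$$\sum_j\ell_j\,\omega/s_j\le2I,\qquad J\omega h=o(I).\tag{3}$$

**Step 2: walls and rooms.** The target measure will live on short curves called *walls*, and the source measure on short curves called *rooms*.

Wherever a wire crosses a side of a tile, put a wall along that side. It carries a uniform measure whose mass is the current. At a port of a square of level $j$, the wall is centred and has length $\eta\ell_j$. The other walls are specified next, in coordinates where the tile is $[-\frac12,\frac12]^2$. Every interval below is $\eta$ times a fixed interval. Tiles may be rotated or reflected.

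*Fork.* The stem wall is $\{-\frac12\}\times[-b,a]$, where $a:b$ is the ratio of the branch currents. The branch walls are $[-a,0]\times\{\frac12\}$ and $[-b,0]\times\{-\frac12\}$. The room is
$$\{(-|s|,s):-b\le s\le a\}.$$
Each of its points is equidistant from the stem wall and the nearer branch wall. A corner is a fork with $b=0$ and no second branch.

*Plain tile.* The left and right walls occupy the same interval of heights. The room is the segment midway between them.

*Lens.* The left and right walls occupy intervals whose lengths are in the ratio $1:M$, with $M>1$. Define $R>1/4$ by $M=(4R+1)/(4R-1)$. Let $o=O(\eta)$ be the fixed point of the increasing affine map between the two intervals, and put $F=(-R,o)$. Add a third wall near the origin, on the circle with centre $F$ and radius $R$. There are two rooms, near $(\mp\frac14,0)$, on the parabolas
$$|x-F|+(x-F)_1=2R\mp\tfrac12 .$$
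The first parabola is equidistant from the left side and the circle. The second is equidistant from the circle and the right side. The homothety with centre $F$ and ratio $M$ maps the first to the second and preserves radial projection onto the circle. Following nearest points from left to right therefore realizes exactly the affine map between the two intervals. Give the circular wall the image of the uniform measure.

In each straight run of tiles, use two lenses to pass from the interval prescribed at one end to the interval prescribed at the other. Choose the intermediate length different from both. The remaining tiles are plain.

Each point of a room now has an upstream foot and a downstream foot, at equal distance. Give the room the measure whose two projections are the measures on its adjacent walls. The descriptions above show that this measure exists, and its mass is the current. We call the adjacent walls *attached* to the room. The *centre* of a room is the centre of its tile, or $(\mp\frac14,0)$ in a lens.

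Walls and rooms of level $j$ have length of order $\eta\ell_j$. Their measures have density, with respect to arclength, at most a constant times mass divided by length.

**Step 3: the batteries.** Rescale a battery to $[-\frac12,\frac12]^2$, with ports $y_{\rm in}$ and $y_{\rm out}$. Choose fixed, distinct, small numbers $a_\sigma$, and put
$$y_\sigma=(0,a_\sigma),\qquad x_\sigma^\mp=\big(\mp(\tfrac14+a_\sigma^2),\,a_\sigma\big).$$
The point $x^-_\sigma$ is equidistant from $y_\sigma$ and $y_{\rm in}$. The point $x^+_\sigma$ is equidistant from $y_\sigma$ and $y_{\rm out}$. In both cases all other walls and all other $y_{\sigma'}$ are strictly farther away.

Return to the original units, and move $x_\sigma^-$ by $O(U/h)$ so that
$$|x_\sigma^--y_\sigma|^2=|x_\sigma^--y_{\rm in}|^2+2U .$$
The points $x^\pm_\sigma$ form the battery's room, and each has mass $\beta=\iota/(G_1-G_0)$. The points $y_\sigma$ count as walls. Together with the two port walls, they are the *battery walls*, and they are attached to this room.

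In battery $l$, give $y_\sigma$ the mass $\beta(1+d_\sigma)$, computed from $\xi^l$. Reset the masses of the inlet and outlet walls to $\beta(2^{L-1}-G_0)$ and $\beta G_1$, still uniformly spread.

Let $\bar\mu$ be the total measure on rooms and $\bar\nu_\xi$ the total measure on walls. Each has mass $O(\omega/s_j)$ at level $j$.

For $\xi\in\Xi_i$, define a plan $\pi^*$ within each plane as follows.

- Points of wire rooms go to their downstream feet if $i=1$, and to their upstream feet if $i=0$.
- If $d_\sigma>0$, then $y_\sigma$ takes all of $x_\sigma^+$ and a fraction $d_\sigma$ of $x_\sigma^-$.
- If $d_\sigma\le0$, then $y_\sigma$ takes a fraction $1+d_\sigma$ of $x_\sigma^+$.
- The rest of $x_\sigma^-$ is spread uniformly over the inlet wall, and the rest of $x^+_\sigma$ over the outlet wall.

The battery sends $\beta(2^{L-1}-G_i)$ to its inlet and $\beta G_i$ to its outlet. The adjacent wire adds $\iota$ to the inlet if $i=1$, and to the outlet if $i=0$. Hence $\pi^*$ couples $\bar\mu$ and $\bar\nu_\xi$.

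**Step 4: a dual certificate.** On the walls of each pattern, choose a function $\rho$ with these properties:

- It is $0$ at the parent's inlet and $1$ at the parent's outlet.
- It increases strictly across every wire room.
- It agrees on the two branch walls of a fork, and on the two ports of a child.

To obtain it, use a small multiple of the number of rooms from the inlet on the first tree. On the second tree, use one minus a small multiple of the number of rooms to the outlet. Give the children's ports and the links between children suitable values in $[\frac13,\frac23]$.

Let $\chi(S)$ be the number of children passed on the way from the parent's inlet to the wall $S$. Put $U_j=Us_j(J+j)/(2J)$. In a square of level $j<J$, define recursively
$$u(S)=u(\text{inlet})+\frac{Us_j}{2J}\rho(S)-U_{j+1}\chi(S).$$
This is consistent, because $u$ drops by $U_j$ from the inlet to the outlet of every square of level $j$. In particular, it drops by $U$ across a battery. Let $u$ rise by $U_0$ in equal steps along the return wire. Then $u$ rises by at least $cUs_j/J$ across each wire room of level $j$.

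Set $w=u$ if $i=1$ and $w=-u$ if $i=0$. At the points $y_\sigma$, set
$$w(y_\sigma)=\begin{cases}w(y_{\rm in})+U,&d_\sigma>0,\\ w(y_{\rm out}),&d_\sigma\le0.\end{cases}$$
Only these last values depend on the plane $z$.

The oscillation of $w$ in a square of level $j$ is $O(JUs_j)=O(h\ell_j/J)$. Distinct walls whose smallest common square has level $j$ are at least $c\ell_j$ apart. The same bounds hold with $j=0$ for the return wire. Consequently
$$|w(y)-w(y')|\le C(h/J)|y-y'|.\tag{4}$$

In the plane $z$, define
$$D_z(x,y)=\tfrac12|x-y|^2-w(y)-\min_{y'}\{\tfrac12|x-y'|^2-w(y')\}\ge0,$$
where $y'$ ranges over all wall points. We claim three estimates.

*(a) If the wall of $y$ is not attached to the room of $x$, then $D_z(x,y)\ge ch|x-y|$.*

Let the room have level $j$, and let $y_0$ be the nearest point to $x$ on an attached wall. Any wall not on a given tile lies at distance at least $c\ell_j$ from it, because there are only finitely many rescaled patterns. Together with the descriptions of the lens and the battery, this gives $|x-y|\ge|x-y_0|+c\ell_j$. Thus
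$$|x-y|^2-|x-y_0|^2\ge c\ell_j|x-y|.$$
By (4), the difference of weights is only $O(h|x-y|/J)$. This proves (a). The computation also shows that the minimum defining $D_z$ is attained on an attached wall.

*(b) If $x$ lies in a wire room and $y$ is on an attached wall on the side not used by $\pi^*$, then $D_z(x,y)\ge c(Us_0/J)|x-y|$.*

The point $y$ is no nearer to $x$ than the foot used by $\pi^*$, and its weight is smaller by at least $cUs_j/J$. Now use $|x-y|\le C\ell_j$ and $s_j\ge s_0\ell_j$.

*(c) On the support of $\pi^*$, $D_z=0$ in wire rooms and $D_z=O(\eta h^2)$ in batteries.*

For wire rooms, this follows from equidistance and the equality of weights on the two branches of a fork. In a battery, $x_\sigma^-$ prefers $y_\sigma$ to $y_{\rm in}$ exactly when $w(y_\sigma)\ge w(y_{\rm in})+U$. Likewise, $x_\sigma^+$ prefers $y_\sigma$ to $y_{\rm out}$ exactly when $w(y_\sigma)\ge w(y_{\rm out})$. Under both hypotheses, $w(y_{\rm in})+U\ge w(y_{\rm out})$. Hence each assignment in Step 3 is a minimizer when the port walls are replaced by their centres. Their width contributes $O(\eta h^2)$.

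For $\mathbf x=(x,z)$ and $\mathbf y=(y,z')$, define $\bar D$ by the same formula as $D_z$. Use the full squared distance and the weight from the plane $z'$, and keep the minimum from the plane $z$. Weights in different planes differ by $O(U)=o(h^2)$, so
$$\bar D(\mathbf x,\mathbf y)\ge D_z(x,y)+|z-z'|^2/4.\tag{5}$$
Over couplings of $\bar\mu$ and $\bar\nu_\xi$, the integral of $\bar D$ differs from half the transport cost by a constant.

**Step 5: smoothing.** Put $\tau_j=Us_j/\ell_j\le h$. To each room point and wall point of level $j$, add independent noise, uniform on
$$[-\eta\tau_j,\eta\tau_j]^2\times[-\eta h,\eta h]^{p-2}.$$
A port wall takes the level of the square whose port it is. Call the resulting measures $\mu^\circ$ and $\nu_\xi^\circ$.

Property (ii) follows by letting $\nu_{l,\xi^l}$ be the smoothed measure on the points $y_\sigma$ of battery $l$. Its mass is $2^{L-1}\beta=O(\omega/N)$. The $W_1$ distance in (ii) is $O(\omega h)=o(I)$, and we will take $t=AI$.

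A curve of level $j$ has mass $O(\omega k^{-2j}h^{p-2}/s_j)$. After smoothing, its density is at most
$$\frac{C\omega k^{-2j}h^{p-2}/s_j}{\eta\ell_j\cdot\eta\tau_j\cdot(\eta h)^{p-2}}\le C\omega J^{C}16^Jk^{2(J-j)}s_j^{-2}.$$
The battery atoms satisfy the same final bound with $j=J$. Within each measure, the smoothed pieces of one level are disjoint, and their total mass is $O(\omega/s_j)$. Using $\|\cdot\|_q\le\|\cdot\|_1^{1-\theta}\|\cdot\|_\infty^\theta$ and (2), their $L^q$ norm is at most
$$C\omega J^C16^Jk^{2\theta(J-j)}s_j^{-1-\theta}\le CJ^C2^{-J}.$$
Summing over the levels proves (i).

**Step 6: the optimal plan follows the wires.** Lift $\pi_\xi^\circ$ to a joint measure of the unsmoothed points $\mathbf x,\mathbf y$ and their noises $\zeta,\zeta'$. Let $\bar\pi$ be its $(\mathbf x,\mathbf y)$ marginal. Compare $\pi^\circ_\xi$ with the plan obtained by adding independent noises to $\pi^*$. Optimality gives
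$$\int\bar D\,d\bar\pi\le\int\bar D\,d\pi^*+\int|(\mathbf x-\mathbf y)^\top(\zeta-\zeta')|+O(J\omega\eta^2h^2).$$

The first term on the right is $O(\eta\omega h^2)$ by (c). We split the second term into three parts.

- The last $p-2$ coordinates contribute at most $C\eta|z-z'|^2$, because $|z-z'|$ is zero or at least $h$. By (5), this is absorbed on the left.
- For unattached pairs, the first two coordinates contribute at most $C\eta h|x-y|$. By (a), this is also absorbed.
- For attached pairs, they contribute at most $C\sum_j(\omega/s_j)\ell_j\eta\tau_j=O(J\eta\omega U)$ in total.

Therefore
$$\int\bar D\,d\bar\pi=O(\eta\omega h^2).\tag{6}$$
Call a pair *bad* if it falls under (a) or (b). Since $Us_0/J\le h$, equations (5) and (6) give
$$\int_{\rm bad}|x-y|\,d\bar\pi=O(\eta J^3I)=o(I),\qquad \int|z-z'|\,d\bar\pi=O(\eta\omega h)=o(I).\tag{7}$$

**Step 7: the cross-moment.** Removing the noise changes $C_\xi$ by $O(J\omega h)=o(I)$. By (7) and (ii), every entry involving one of the last $p-2$ coordinates is independent of $\xi$ up to $o(I)$. It remains to treat the planar block.

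For a wall $S$ that is not a battery wall, let $c_1(S)$ and $c_0(S)$ be the centres of its upstream and downstream rooms. For a battery wall, let both be the centre of the battery. Suppose $\xi\in\Xi_i$, and let $y$ lie on a wall $S$ of level $j$.

- If $(x,y)$ is not bad, then $|x-c_i(S)|$ is $O(\eta\ell_j)$, or $O(h)$ for a battery wall.
- If $(x,y)$ is bad, then $|x-c_i(S)|\le C|x-y|$, because every room is at distance at least $c\ell_j$ from $S$.

By (3) and (7), we may replace $x$ by $c_i(S)$ in $\int xy^\top d\bar\pi$ at a cost of $o(I)$. Battery walls contribute only $O(\omega h)$ to the difference between the hypotheses. Let $m_S$ be the mass of $S$, and let $p_S$ be the point where the wire crosses it. For $\xi\in\Xi_1$ and $\xi'\in\Xi_0$, we obtain
$$C_\xi-C_{\xi'}=\sum_Sm_S\{c_1(S)-c_0(S)\}p_S^\top+o(I),$$
where the sum runs over non-battery walls in all planes.

By (3), the walls in the root squares contribute $O(I)$, with a constant independent of $A$. On the return wire, $p_S$ is the midpoint of $c_1(S)$ and $c_0(S)$, apart from a bounded number of walls at lenses. That part of the sum is therefore
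$$-I\oint dy\,y^\top+O(I)=AI(e_1e_2^\top-e_2e_1^\top)+O(I),$$
again with a constant independent of $A$. Fix $A$ large, put $t=AI$, and then take $J$ large. This proves (iii). The lower bound on $t$ follows from $s_0\le k^{1+2\theta J/(1+\theta)}$. ∎

The next lemma lets us insert this construction near any given pair.

**Lemma 2.** *Let $\pi$ be the optimal plan between densities on $\Omega_1$ and $\Omega_0$. There are interior points $x_0,y_0$ with the following property. For small $a>0$, let $\pi'$ be the normalized restriction of $\pi$ to $\{|x-x_0|\ge a,\ |y-y_0|\ge a\}$. Then there is $a'>0$ such that $(1-m)\pi'+\pi''$ is optimal whenever $\pi''$ is an optimal plan of mass $m<1$ supported in $B(x_0,a')\times B(y_0,a')$.*

*Proof.* Both marginals have densities. We can therefore choose interior points with $D(x_0,y_0)=0$, with $\varphi$ differentiable at $x_0$ and $\psi$ differentiable at $y_0$. Then $D(x_0,\cdot)$ vanishes only at $y_0$, and $D(\cdot,y_0)$ vanishes only at $x_0$. By compactness, both exceed some $c>0$ on the marginal supports of $\pi'$.

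Take potentials $\varphi'',\psi''$ for $\pi''$, conjugate over the two small balls, with $\varphi''(x_0)=\varphi(x_0)$. Their Lipschitz constants are bounded independently of $a'$. So on these balls, $\varphi''=\varphi(x_0)+O(a')$ and $\psi''=\psi(y_0)+O(a')$.

For $a'<a$, use $\varphi'',\psi''$ on the balls and $\varphi,\psi$ on the marginal supports of $\pi'$. The dual inequality holds within each part. Between the parts it holds with slack $c-O(a')$, which is positive for small $a'$. ∎

## C Proof of Theorem 2

We prove a local statement. *For every nonempty open set $\mathcal O\subset\mathcal U_q$, every $\gamma>\kappa$ and all large $n$, each estimator satisfies (1) at some pair in $\mathcal O$.*

**The alternatives.** Mixing with the uniform densities, choose a pair in $\mathcal O$ whose $L^q$ norms are both below $2$. Apply Lemma 2 with $a$ so small that the marginals $\mu',\nu'$ of $\pi'$ retain these properties.

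Choose $\varepsilon>0$ and $k$ such that
$$(1+\varepsilon)\Big(\kappa+\frac{\log32}{p\log k}\Big)<\gamma,$$
and choose an even $L>1+1/\varepsilon$. Apply Lemma 1 with the smallest $J$ for which $k^{pJ}\ge n^{1+\varepsilon}$. Then $N\ge n^{1+\varepsilon}$ and $tn^\gamma\to\infty$.

Let $\Lambda={\rm diag}(2,1,\dots,1)$. For a small fixed $b>0$, push $\mu^\circ$ and $\nu_\xi^\circ$ forward by
$$x\mapsto x_0+b\Lambda^{-1}x,\qquad y\mapsto y_0+b\Lambda y .$$
These maps multiply $x^\top y$ by $b^2$, up to terms that depend on one variable only. They therefore preserve optimality. Add the two images, of mass $m$, to $(1-m)\mu'$ and $(1-m)\nu'$ respectively. By Lemma 1(i), all the resulting pairs lie in $\mathcal O$ for large $n$. Lemma 2 identifies their optimal plans.

**Separation.** Let $\xi\in\Xi_1$ and $\xi'\in\Xi_0$. By Lemma 1(ii), the first and second moments of the marginals differ by $o(t)$. Hence
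$$\Sigma_\xi-\Sigma_{\xi'}=-b^2(H+H^\top)+o(t),\qquad H=\Lambda^{-1}(C_\xi-C_{\xi'})\Lambda .$$
Put $E=e_1e_2^\top+e_2e_1^\top$ and $t'=3b^2t/2$. Lemma 1(iii) gives
$$\|\Sigma_\xi-\Sigma_{\xi'}-t'E\|_{\rm op}\le t'/10 .$$

Let $v$ and $v'$ be the leading unit eigenvectors of $\Sigma_\xi$ and $\Sigma_{\xi'}$, and let $P$ be the projection onto $v^\perp$. By (A.2), the component of $v$ orthogonal to $e_1$ has norm at most $1/9$. Thus
$$|PEv|^2=v_1^2+v_2^2-4v_1^2v_2^2\ge0.9^2 .$$
If $\lambda'$ is the top eigenvalue of $\Sigma_{\xi'}$, then
$$0.8\,t'\le|P(\Sigma_\xi-\Sigma_{\xi'})v|=|P(\lambda'\mathbf I_p-\Sigma_{\xi'})v|\le1.1\sin\angle(v,v').$$
For large $n$, the two families of directions are therefore more than $2n^{-\gamma}$ apart.

**Indistinguishability.** Draw $\xi$ uniformly from $\Xi_i$, so that its blocks are independent. Reveal, for each observation, its class and the summand of Lemma 1(ii), if any, from which it was drawn. This can only increase the total variation distance between the two mixtures. The law of the revealed labels does not depend on $\xi$.

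Suppose no battery supplies $L$ or more observations. The likelihood is then a polynomial of degree below $L$ in each $\xi^l$, so it has the same average under both priors. The total variation distance is thus at most the probability of the complementary event, which is bounded by
$$N\binom nLN^{-L}\le n^{1-\varepsilon(L-1)}\to0 .$$
An estimate cannot be within $n^{-\gamma}$ of both families of directions. Its average failure probability is consequently at least $1/2-o(1)$ under one of the priors. This proves the local statement.

**Conclusion.** For fixed $n$, the law of the sample is continuous in total variation on $\mathcal U_q$, and $\mathbf V_1$ is continuous. The pairs satisfying (1) therefore form an open set. Mixing with the uniform densities shows that $\mathcal P_q$ is dense in $\mathcal U_q$. Part (a) follows by taking $\mathcal O=\mathcal U_q$.

By Fatou's lemma, the pairs satisfying (A.1) form a complete metric space. Its open subset $\mathcal U_q$ is a Baire space. For each rational $\gamma>\kappa$ and each integer $n'$, the pairs satisfying (1) for some $n\ge n'$ form an open set, which is dense by the local statement. For each integer $j\ge1$, the pairs whose two zero sets have Lebesgue measure below $1/j$ also form a dense open set.

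The intersection of these countably many sets is a dense $G_\delta$. Its densities are positive after modification on a null set. Since (1) is preserved when $\gamma$ increases, the conclusion extends to every real $\gamma>\kappa$. This proves part (b). ∎
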